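# A Tight Approximation Algorithm for Revenue Maximization on the Integer Lattice under Size Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the approximability of Revenue Maximization on the integer lattice, the problem on which Tran and Pham evaluate their algorithms for non-monotone DR-submodular maximization. Its objective turns out not to be DR-submodular, so the guarantees for that class do not cover it. We give a randomized algorithm, RevRound, with approximation ratio $1/2-\epsilon$. For fixed $\epsilon>0$ it runs in polynomial time, with the budget $k$ written in binary. We also prove that ratio $1/2+\epsilon$ is NP-hard, for exactly the same undirected model and utility functions. The approximation threshold is therefore $1/2$. This exceeds the optimal value-oracle ratio for general submodular functions under a size constraint, which is below $0.471$.

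**Keywords:** Approximation algorithm · Revenue Maximization · Integer lattice · Size constraint · Hardness of approximation

## 1 Introduction

Viral marketing is a standard source of non-monotone submodular problems. A seller invests in some users of a social network and collects revenue from the other users whom they influence [15]. If a user can receive several units of investment, the domain is the integer lattice $\mathbb Z_+^V$. The usual assumption there is *DR-submodularity* [23]:
$$f(\mathbf x+\mathbf 1_v)-f(\mathbf x)\ge f(\mathbf y+\mathbf 1_v)-f(\mathbf y)\qquad\text{for all }\mathbf x\le\mathbf y\text{ and }v\in V.$$
Tran and Pham [25] recently proposed fast algorithms, with ratios up to $1/4-\epsilon$, for maximizing such functions under a size constraint. Their application is the following problem.

**Definition 1 ($\mathsf{RM}$ problem).** The input is an undirected graph on a set $V$ of $n$ users, rational edge weights $w_{uv}\in[0,1]$, utilities $f_u(t)=\log(1+t^{\alpha_u})$ with rational $\alpha_u\in(0,1)$, and an integer $k\ge1$. The task is to maximize
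$$f(\mathbf x)=\sum_{u:\ \mathbf x(u)=0}f_u\Big(\sum_v w_{uv}\,\mathbf x(v)\Big)\qquad\text{subject to }\mathbf x\in\mathbb Z_+^V,\ \|\mathbf x\|_1\le k.$$

This objective is presented in [25] as DR-submodular, but it is not (Lemma 1). The first unit given to a user forfeits that user's payment, while the second forfeits nothing. Hence neither the guarantees of [25] nor those obtained through the reduction of Ene and Nguyen [10] apply to it.

This raises two questions. **(1)** Can $\mathsf{RM}$ still be approximated as well as a submodular function? **(2)** What is the best ratio attainable in polynomial time?

**Our Contributions and Techniques.** We answer both questions.

- We give an algorithm with expected ratio $1/2-\epsilon$ for every budget (Theorem 1). It also handles directed graphs and all Bernstein utilities, such as $t^\alpha$ and $1-e^{-t}$.
- We prove that approximating $\mathsf{RM}$ within $1/2+\epsilon$ is NP-hard (Theorem 2).

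**Table 1.** Non-monotone maximization under a size constraint. The constant $\chi$ lies between $0.4641$ and $0.4705$.

| Reference | Objective | Ratio | Upper limit | Covers $\mathsf{RM}$ |
|---|---|---|---|---|
| Tran and Pham [25] | DR-submodular, oracle | $1/4-\epsilon$ | – | No |
| Chen et al. [8] | Submodular, oracle | $\chi-\epsilon$ | $\chi$ (queries) | No |
| Du [9] | DR-submodular quadratic | $1/2$ | $0.829$ (Unique Games) | No |
| **This paper** | $\mathsf{RM}$ | $1/2-\epsilon$ | $1/2$ (NP-hardness) | Yes |

Our algorithm reads the graph, so it does not conflict with the oracle bound $\chi$. It solves a linear program and rounds the solution in two rounds. In the second round, a selected user who is likely to be strongly influenced may play *double or nothing* with its investment. This preserves the expected budget and frees the user to pay when the payment is large. The move requires multiplicities and is unavailable for sets.

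Multiplicities are also the main obstacle to hardness, because a solution may concentrate its budget on a few users. Our reduction tests the investment at many scales, and each part of the budget can cheat at only one of them.

**Organization.** Section 2 reviews related work, and Section 3 collects basic tools. Section 4 presents and analyzes the algorithm. Section 5 proves the hardness result, and Section 6 concludes.

## 2 Related Works

**Non-monotone submodular functions.** The ratio $0.401$ of Buchbinder and Feldman [6] was improved to $4/9$ by Aggarwal and Lu [3] and to $2\sqrt3-3$ by Aggarwal and Du [2]. The oracle barrier $0.478$ [19, 20] was lowered to $8/17$ [12] and to about $0.47044$ [3]. Chen et al. [8] then characterized the exact threshold $\chi$.

**Explicit objectives.** The closest algorithms round a relaxation of an explicit function. Ageev, Hassin and Sviridenko [1] obtain $1/2$ for directed cuts of prescribed size. Du [9] obtains $1/2$ for DR-submodular quadratics, $8/17$ for cubics, and $2\sqrt3-3$ for a class of polynomials of unbounded degree. Our relaxation is a lattice version of theirs. Altering an independent sample and analyzing it through correlation inequalities comes from contention resolution [7]. Guessing large coordinates is standard for knapsack constraints [16].

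**Revenue maximization.** The influence-and-exploit model is due to Hartline, Mirrokni and Sundararajan [15]; see also [13]. Bian et al. [5] study a continuous version as a lattice submodular function. Lipschitz lattice submodular functions admit ratio $1/2$ on a box, without a budget [18]. The lattice revenue model of Soma and Yoshida [24] is different: an investment converts a user only with some probability. We know of no earlier tight bound for $\mathsf{RM}$.

## 3 Preliminaries

We write $\mathbf 1_v$ for a unit vector, $\mathbf 1$ for the all-one vector, $\mathbf o$ for an optimal solution, and $\mathsf{opt}=f(\mathbf o)$. We put $w_{uv}=0$ for non-edges and for $u=v$. We assume that some weight is positive, and let $w_{\min}$ be the least positive weight. Logarithms are natural unless a base is shown.

Here a *Bernstein function* is one of the form
$$g(t)=ct+\int_0^\infty(1-e^{-\lambda t})\,\rho(d\lambda),$$
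where $c\ge0$ and $\rho$ is a nonnegative measure. Such functions are nondecreasing and concave, and they vanish at $0$. The class contains $t^\alpha$ and $\log(1+t)$ and is closed under composition [22, Ch. 3]. It therefore contains every $f_u$.

We use two standard inequalities.

- *Bonferroni's inequality:* for $c_v\in[0,1]$, we have $1-\prod_v(1-c_v)\ge\sum_vc_v-\sum_{v<v'}c_vc_{v'}$.
- *Harris's inequality* [14]: a nondecreasing function and a nonincreasing function of independent bits have nonpositive covariance.

**Lemma 1.** *The objective of $\mathsf{RM}$ is not DR-submodular, even on $\{0,1,2\}^V$.*

*Proof.* Take $u$ incident to an edge of positive weight. Then $f(\mathbf 1-\mathbf 1_u)>0=f(\mathbf 1)=f(\mathbf 1+\mathbf 1_u)$. The marginal gain of $u$ increases from a negative number to zero. ∎

To *trim* a vector $\mathbf x$ with $\|\mathbf x\|_1>k$ is to keep $k$ of its units, chosen uniformly at random. Trimming leaves feasible vectors unchanged.

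**Lemma 2.** *The trimmed vector $\mathbf x'$ satisfies $\mathbb E f(\mathbf x')\ge f(\mathbf x)-(\|\mathbf x\|_1/k-1)^+\,\mathsf{opt}$.*

*Proof.* Suppose $p=k/\|\mathbf x\|_1<1$. Every user who pays under $\mathbf x$ still pays under $\mathbf x'$. Concavity gives $f_u(t')\ge(t'/t)f_u(t)$ for $t'\le t$. Thus $pf(\mathbf x)\le\mathbb Ef(\mathbf x')\le\mathsf{opt}$, and the loss is at most $(1-p)f(\mathbf x)\le(1/p-1)\mathsf{opt}$. ∎

**Lemma 3.** *Numbers in $[0,2s/3]$ with sum at most $s$ can be split into two groups with sums at most $s-\delta$ and $\delta$, for some $\delta\in[s/3,s/2]$.*

*Proof.* Take the numbers in decreasing order until their sum reaches $s/3$ or none remain. This group and its complement both have sum at most $2s/3$. Let $\delta$ be the maximum of $s/3$ and the smaller sum. ∎

## 4 The Proposed Algorithm

This section uses only that each $f_u$ is a Bernstein function that we can evaluate. The weights need not be symmetric.

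Fix $\epsilon\in(0,1/2)$ and put $\eta=\epsilon^2/16$. If $k\le1/\eta$, we use exhaustive search. Otherwise we guess the set $H=\{v:\mathbf o(v)>\eta k\}$, which has at most $1/\eta$ elements.

### 4.1 The Relaxation

Each user has a selection probability $y_v$ and an expected investment $\mu_v$, subject to
$$0\le y_v\le1,\quad y_v\le\mu_v,\quad\sum_v\mu_v\le k,\qquad y_v=1\ \ (v\in H),\qquad\mu_v\le\eta k\,y_v\ \ (v\notin H).\tag{1}$$
The *dose* $\xi_v$ is the random integer obtained by rounding $\mu_v/y_v$ up or down while preserving its mean. If $y_v=0$, put $\xi_v=1$. A dose is at least $1$, so its possible values are within a factor of two. Define
$$s_u=1-y_u,\qquad A_u(\theta)=\sum_vy_v\,\mathbb E\min\{1,w_{uv}\xi_v/\theta\}.$$
The linear interpolation of $j\mapsto\min\{1,w_{uv}j/\theta\}$ between consecutive integers is concave and has at most three pieces. Hence each summand of $A_u(\theta)$ is the minimum of at most three linear forms in $(y_v,\mu_v)$.

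Let $\Theta$ consist of the numbers $w_{\min}(1+\epsilon)^i$, $i\ge0$, up to the first one that is at least $k$. Interpolate $f_u$ linearly at $\{0\}\cup\Theta$ and extend it by a constant. The result has the form
$$\tilde f_u(t)=\sum_{\theta\in\Theta}c_{u\theta}\min\{1,t/\theta\},\qquad c_{u\theta}\ge0.$$
It satisfies $\tilde f_u\le f_u$ everywhere, and $\tilde f_u\ge f_u/(1+\epsilon)$ on $\{0\}\cup[w_{\min},k]$. We maximize
$$L=\sum_u\sum_{\theta\in\Theta}c_{u\theta}\min\{s_u,A_u(\theta)\}\tag{2}$$
subject to (1). This is a linear program of polynomial size.

Fix an optimal solution. If $s_u>0$, let $b_u$ be the least $\theta\ge w_{\min}$ with $A_u(\theta)\le s_u$. It is easy to compute, since $A_u$ is piecewise linear in $1/\theta$. Put
$$\zeta_{uv}=\mathbb E\min\{1,w_{uv}\xi_v/b_u\},\qquad\sigma_{uv}=y_v\zeta_{uv},$$
$$U_u(g)=\sum_vy_v\,\mathbb E\Big[\min\{1,w_{uv}\xi_v/b_u\}\;g\big(\max\{w_{uv}\xi_v,b_u\}\big)\Big].$$
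If $s_u=0$, set all three quantities to zero. In either case $\sum_v\sigma_{uv}\le s_u$, and $U_u$ is linear and monotone in $g$.

**Lemma 4.** *For the correct guess $H$, we have $\sum_uU_u(f_u)\ge\mathsf{opt}/(1+\epsilon)$.*

*Proof.* Taking $\mu=\mathbf o$ and letting $y$ indicate its support shows that the optimum of (2) is at least $\mathsf{opt}/(1+\epsilon)$.

Now suppose $s_u>0$, and let $g_\theta(t)=\min\{1,t/\theta\}$ for $\theta\in\Theta$. If $\theta\ge b_u$, then $U_u(g_\theta)=A_u(\theta)$. If $\theta<b_u$, then $U_u(g_\theta)=A_u(b_u)=s_u$. Hence $L\le\sum_uU_u(\tilde f_u)\le\sum_uU_u(f_u)$. ∎

### 4.2 The Rounding Algorithm (RevRound)

For $v\in H$ put $(q_v,d_v)=(1,0)$. For $v\notin H$, writing $y=y_v$, put
$$(q_v,d_v)=\begin{cases}\Big(y,\ \dfrac{y^2}{1+y}\Big),&y\le1/3,\\[3mm]\Big(\dfrac{y(3-y)}{2(1+y)},\ \dfrac{y(1-y)}{2(1+y)}\Big),&y\ge1/3.\end{cases}$$
For $v\notin H$ these numbers satisfy
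$$q_v\le\min\{y_v,\tfrac12\},\qquad0\le2d_v\le2q_v-y_v,\qquad q_v-d_v=\frac{y_v}{1+y_v}.\tag{3}$$

The first round selects a set $R$ that contains each $v$ independently with probability $q_v$. In the second round, each user $u$ is *alarmed* with a probability $P_u(R)$.

Call $p$ the *leader* of $u$ if $\sigma_{up}>1/2$. A user has at most one leader. There are three types of user.

- **Type I:** either $y_u\ge1/3$, or $y_u\ge1/4$ and $u$ has no leader. Put $P_u(R)=1-\prod_{v\in R}(1-\zeta_{uv})$.
- **Type II:** $y_u<1/3$ and $u$ has a leader $p$. Put $P_u(R)=1$ if $p\in R\setminus H$, and $P_u(R)=0$ otherwise.
- **Type III:** $y_u<1/4$ and $u$ has no leader. Put $P_u(R)=1/2$.

In all cases $P_u(R)$ is nondecreasing in $R$ and does not depend on whether $u\in R$.

> **Algorithm 1: RevRound**
>
> **Input:** an instance and $\epsilon\in(0,1/2)$.
>
> 1. If $k\le1/\eta$, return an optimum found by exhaustive search.
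> 2. For every $H\subseteq V$ with $|H|\le1/\eta$, perform steps 3–7.
> 3. Maximize (2) subject to (1).
> 4. Independently for each $v$, let $N_v$ equal $0,1,2$ with probabilities $1-q_v$, $2q_v-y_v$, $y_v-q_v$. Put $R=\{v:N_v>0\}$ and $M_v=N_v$.
> 5. Independently alarm each $u$ with probability $P_u(R)$.
> 6. Independently for each alarmed $u$ with $N_u=1$, change $M_u$ to $0$ or to $2$, each with probability $d_u/(2q_u-y_u)$.
> 7. Let $\mathbf x(v)$ be a sum of $M_v$ independent copies of $\xi_v$. Trim $\mathbf x$ and store the result.
> 8. Return the best stored vector.

Below, $\mathbf x$ denotes the vector of step 7 before trimming. Given $N=(N_v)_v$, the variables $M_v$ are independent and $\mathbb E[M_v\mid N]=N_v$. Also $\mathbb EN_v=y_v$. We first show that doubling is sufficiently rare.

**Lemma 5.** *For every $v$, we have $\Pr[M_v=2]\le y_v^2/2$. If $v$ were always alarmed, this probability would be at most $y_v^2/(1+y_v)$.*

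*Proof.* For $v\in H$ the probability is zero. Otherwise it is $y-q_v+d_v\mathbb EP_v$, where $y=y_v$. The second claim now follows from (3).

If $y\ge1/3$, the union bound gives $\mathbb EP_v\le1-y$. The probability is then at most
$$\frac{y(3y-1)+y(1-y)^2}{2(1+y)}=\frac{y^2}2.$$

If $y<1/3$, it suffices to prove $\mathbb EP_v\le(1+y)/2$. For Types II and III we have $\mathbb EP_v\le1/2$. For Type I we have $y\ge1/4$, and the numbers $q_{v'}\zeta_{vv'}$ are at most $1/2$ and sum to at most $3/4$. Split them by Lemma 3 with $s=3/4$. This gives some $\delta\in[1/4,3/8]$ with
$$1-\mathbb EP_v=\prod_{v'}(1-q_{v'}\zeta_{vv'})\ge(1-\delta)(\tfrac14+\delta)\ge\tfrac38.$$
Thus $\mathbb EP_v\le5/8\le(1+y)/2$. ∎

### 4.3 The Payment of One User

Fix a user $u$ with $s_u>0$ and a function $g(t)=1-e^{-\lambda t}$ with $\lambda>0$. Our goal is
$$\Phi:=\mathbb E\Big[\mathbb 1\{\mathbf x(u)=0\}\;g\Big(\sum_vw_{uv}\mathbf x(v)\Big)\Big]\ \ge\ \frac12U_u(g).\tag{4}$$
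We drop the subscript $u$ from $y,s,q,d,P,\zeta,\sigma$, and let $v$ range over users with $w_{uv}>0$. We use the following notation.

- $r_v=\mathbb E\,g(w_{uv}\xi_v)$.
- $\pi_v=\zeta_v^{-1}\,\mathbb E[\min\{1,w_{uv}\xi_v/b_u\}\,g(\max\{w_{uv}\xi_v,b_u\})]$. Thus $0<\pi_v<1$ and $U_u(g)=\sum_v\sigma_v\pi_v$.
- $z_v=1-\sqrt{1-\pi_v}$, so that $\pi_v=2z_v-z_v^2$.
- $t_v=2z_v-z_v^2/2+z_v^3/12$, so that $t_v\ge\pi_v$ and $\frac{19}{12}z_v\le t_v\le2z_v$.
- $\beta(a)=a-a^2/2$.

A neighbor with small $\zeta_v$ rarely raises an alarm. The next lemma compensates for this by showing that the relaxation undervalues such a neighbor.

**Lemma 6.** *For every $v$, we have $r_v/\zeta_v\ge\zeta_v\pi_v+(1-\zeta_v)t_v$. In particular, $r_v\ge\zeta_v\pi_v$.*

*Proof.* Drop the subscript $v$. Put $\phi(h)=1-e^{-h}$, $b=\lambda b_u$ and $\gamma=1-\phi(b)/b$. Let $h_1$ be the least value of $\lambda w_{uv}\xi_v$, so that all its values lie in $[h_1,2h_1]$. If $h_1\ge b$, then $\zeta=1$ and $r=\pi$. We may therefore assume $h_1<b$.

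The function $h/\phi(h)=\frac h2+\frac h2\coth\frac h2$ is convex and tends to $1$ at zero. For $h\le b$ this gives $h/\phi(h)\le1-h/b+h/\phi(b)$, which rearranges to
$$\phi(h)-\frac hb\phi(b)\ge\Big(1-\frac hb\Big)\phi(h)\gamma.$$
Values $h\ge b$ contribute zero to both $r-\zeta\pi$ and $1-\zeta$. Averaging over the dose therefore gives
$$r-\zeta\pi\ge(1-\zeta)\,\phi(h_1)\,\gamma.\tag{5}$$

Let $h_*=\max\{h_1,b/2\}$. Since $\pi\le\phi(2h_*)$, we have $z\le\phi(h_*)\le\phi(b)$. Moreover, $\zeta\le\min\{1,2h_1/b\}=h_1/h_*$. By concavity,
$$\phi(h_1)\ge(h_1/h_*)\phi(h_*)\ge\zeta z.$$
Finally, the binomial series gives
$$\gamma=1-\int_0^1(1-\phi(b))^\tau\,d\tau\ge\frac{\phi(b)}2+\frac{\phi(b)^2}{12}\ge\frac z2+\frac{z^2}{12}.$$
Substituting both bounds in (5) yields $r-\zeta\pi\ge\zeta(1-\zeta)(t-\pi)$. ∎

Choose any numbers $\bar r_v\in[0,r_v]$. Put $a_v=y_v\bar r_v$, write $a(I)=\sum_{v\in I}a_v$, and define
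$$C_v=\mathbb E\big[1-(1-\bar r_v)^{M_v}\mid N\big]=\bar r_vN_v-\bar r_v^2\Pr[M_v=2\mid N],\qquad C=1-\prod_v(1-C_v).$$
The variable $C_v$ depends only on $N_v$ and $R\setminus\{v\}$, and it is nonincreasing in the latter.

Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation over the first-round variables of all users other than $u$, with $u$ placed outside and inside $R$, respectively. Averaging over the doses and then over the second round gives
$$\Phi\ge(1-q)\,\mathbb E_0[C]+d\,\mathbb E_1[PC].\tag{6}$$
Indeed, equality holds when $\bar r=r$, and decreasing $\bar r$ can only decrease $C$.

**Lemma 7.** *The following statements hold for $i\in\{0,1\}$.*

*(a) $\mathbb EC_v\ge\beta(a_v)$, and $\mathbb E_i[C_vC_{v'}]\le a_va_{v'}$ for $v\ne v'$.*

*(b) Let $Z$ be $C$ or some $C_v$. If $c_0,c_1\ge0$ and $c_1(1-q)\le c_0q$, then $c_0\mathbb E_0Z+c_1\mathbb E_1Z\ge(c_0+c_1)\mathbb EZ$.*

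*(c) For every partition $I,J$ of the neighbors of $u$,*
$$\mathbb E_i[1-C]\le\frac{\mathbb E_i\prod_{v\in I}(1-C_v)}{1+a(J)}.$$

*Proof.* Part (a) follows from Lemma 5, the bound $0\le C_v\le\bar r_vN_v$, and the independence of the $N_v$. Part (b) follows from $\mathbb E_0Z\ge\mathbb E_1Z$ and $\mathbb EZ=(1-q)\mathbb E_0Z+q\mathbb E_1Z$.

For (c), let $C_v^-\le C_v$ be the value that $C_v$ would take if $v$ were always alarmed. It depends only on $N_v$ and vanishes when $v\notin R$. By Lemma 5 and $a_v\le y_v$,
$$\mathbb EC_v^-\ge a_v-\frac{a_v^2}{1+y_v}\ge\frac{a_v}{1+a_v}.$$

Fix the first-round variables outside $J$. The product $\prod_I(1-C_v)$ is then a nondecreasing function of $R\cap J$. The conditional mean of $\prod_J(1-C_v^-)$ given $R\cap J$ is nonincreasing. Harris's inequality and $\prod_J(1+a_v)\ge1+a(J)$ give the claim. ∎

**Lemma 8.** *Inequality (4) holds for users of Type I.*

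*Proof.* The idea is to separate the neighbors by Cauchy–Schwarz and then apply Lemma 6 to each one.

Put $\tau_v=\min\{r_v/\zeta_v,1/s\}$ and choose $\bar r_v=\zeta_v\tau_v$, so that $a_v=\sigma_v\tau_v$. Let $\omega_v=1-q+d\zeta_v$. Define the concave nondecreasing function
$$\psi(t)=\begin{cases}t-st^2/2,&0\le t\le1/s,\\1/(2s),&t\ge1/s.\end{cases}$$

We have $PC\ge1-\prod_v(1-\zeta_vC_v)$. To see this, give each $v\in R$ two independent coins with success probabilities $\zeta_v$ and $C_v$. The left side is the probability that some coin of each kind succeeds. The right side requires both successes at the same $v$.

Apply Bonferroni's inequality to both terms of (6). Then use Lemma 7(a,b), with $d\zeta_v\le q$, and the bound $1-q+d\zeta_v\zeta_{v'}\le\sqrt{\omega_v\omega_{v'}}$. We obtain
$$\begin{aligned}\Phi&\ge\sum_v\omega_v\beta(a_v)-\sum_{v<v'}\sqrt{\omega_v\omega_{v'}}\,a_va_{v'}\\&=\sum_v\omega_va_v-\frac12\Big(\sum_v\sqrt{\omega_v}\,a_v\Big)^2\ \ge\ \sum_v\sigma_v\,\omega_v\,\psi(r_v/\zeta_v).\end{aligned}$$
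The last step is Cauchy–Schwarz with $\sum_v\sigma_v\le s$.

Fix $v$ and drop its subscript. By Lemma 6, it suffices to prove
$$(1-q+d\zeta)\;\psi\big(\zeta\pi+(1-\zeta)t\big)\ge\pi/2\qquad\text{for all }\zeta\in[0,1].$$
The left side is a product of positive concave functions of $\zeta$. Its logarithm is concave, so its minimum is at an endpoint. At $\zeta=1$, by (3), it equals $\pi(1-s\pi/2)/(2-s)\ge\pi/2$. It remains to show
$$2(1-q)\,\psi(t)\ge\pi.\tag{7}$$

*Case $s\ge2/3$.* Here $1-q=s$ and $st\ge z$. The left side of (7) equals $1-(1-\min\{1,st\})^2$, which is at least $1-(1-z)^2=\pi$.

*Case $s\le2/3$.* For $t\le3/2$, the left side of (7) is $t\ell(t)$, where
$$\ell(t)=\frac{2-s+s^2}{2-s}\Big(1-\frac{st}2\Big).$$
This affine function satisfies
$$\ell(0)\ge1,\qquad\ell(1)=1-\frac{s(1-s)}2\ge\frac78,\qquad\ell(\tfrac32)-\frac23=\frac{(2-3s)(4-5s+3s^2)}{12(2-s)}\ge0.$$
We distinguish three ranges of $t$.

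- If $t\le1$, then $t\ell(t)\ge t-t^2/8\ge t-z^2/2\ge\pi$.
- If $1\le t\le3/2$, put $c=z/t\le12/19$. Then $2c-c^2\le\frac{312}{361}<\frac78$ and $2c-\frac32c^2\le\frac23$. Interpolating between $1$ and $3/2$ gives $\ell(t)\ge2c-c^2t=\pi/t$.
- If $t\ge3/2$, the left side of (7) is at least $\frac32\ell(\frac32)\ge1$.

This proves (7). ∎

**Lemma 9.** *Inequality (4) holds for users of Types II and III.*

*Proof.* The idea is to split the neighbors into two groups and check the corners of a rectangle.

Here $1-q=s>2/3$, $d=y^2/(1+y)\le1/12$, and $s+d=1/(1+y)$. Choose $\bar r_v=\zeta_v\pi_v$, as Lemma 6 permits. Then $a_v\le\sigma_v$ and $U_u(g)=\sum_va_v$.

For each type we choose a partition $I,J$ and a number $\delta$ such that
$$x_1:=a(I)\le s-\delta,\qquad x_2:=a(J)\le\delta,\qquad\frac s{1+\delta}\ge\frac12.$$
We must prove $\Phi\ge(x_1+x_2)/2$. We use the function
$$F(x_1,x_2)=1-\frac{1-\beta(x_1)}{1+x_2},$$
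which is concave in each variable separately.

*Type II.* Let $I=\{p\}$, where $p$ is the leader, and let $\delta=s-\sigma_p<s-1/2$. If $p\in H$, then $C_p=x_1$. Inequality (6) and Lemma 7(c) give $\Phi\ge s(x_1+x_2)/(1+x_2)$, which suffices.

If $p\notin H$, then $PC\ge C_p$. Apply Lemma 7(c), and then Lemma 7(a,b) with $c_0=s/(1+x_2)$ and $c_1=d$. These coefficients are admissible because $d\le y/2\le y/(1+x_2)$. We get
$$\Phi\ge s\Big(1-\frac{1-\mathbb E_0C_p}{1+x_2}\Big)+d\,\mathbb E_1C_p\ \ge\ W:=sF(x_1,x_2)+d\beta(x_1).$$
By separate concavity, it suffices to check $W\ge(x_1+x_2)/2$ at the corners of $[0,s-\delta]\times[0,\delta]$.

If $x_1=0$, then $W=sx_2/(1+x_2)\ge x_2/2$. If $x_2=0$, then $W=x_1(1-x_1/2)/(1+y)\ge x_1/2$. At $(s-\delta,\delta)$, expansion gives
$$2W-s=\delta\Big[\frac{s(s^2-\delta)}{1+\delta}-d(2y+\delta)\Big]\ge\delta\Big(\frac18-\frac1{12}\Big)\ge0.$$
Here we used $s^2-\delta\ge s^2-s+\frac12\ge\frac14$ and $2y+\delta\le1$.

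*Type III.* Now $s>3/4$ and every $\sigma_v\le1/2\le2s/3$. Split the numbers $\sigma_v$ by Lemma 3, so that $\delta\in[s/3,s/2]$. Bonferroni's inequality and Lemma 7(a) give $\mathbb E\prod_I(1-C_v)\le1-\beta(x_1)$. By (6) and Lemma 7(b,c),
$$\Phi\ge(s+d/2)\,\mathbb EC\ \ge\ W:=(s+d/2)F(x_1,x_2).$$

Again we check the corners. If $x_1=0$, then $W\ge x_2/2$ as before. If $x_2=0$, then $W\ge s(1-s/3)x_1\ge x_1/2$. At the last corner,
$$2W=(s+d/2)\Big(1-\frac{(y+\delta)^2-\delta}{1+\delta}\Big).$$
The expression $(y+\delta)^2-\delta$ is convex in $\delta$. Its values at $s/3$ and $s/2$ are $(4y-1)(y+2)/9$ and $(y^2+4y-1)/4$. Both are at most $y^2/4$, because $y<1/4$. Since $d\ge sy^2$, we conclude that
$$2W\ge s(1+y^2/2)(1-y^2/4)\ge s.\qquad∎$$

We can now state the guarantee of RevRound.

**Theorem 1.** *For $\epsilon\in(0,1/2)$ and Bernstein utilities, RevRound always returns a feasible vector, and its expected value is at least $(1/2-\epsilon)\,\mathsf{opt}$. Its running time is $n^{O(1/\epsilon^2)}$ times a polynomial in $1/\epsilon$ and the input length, with $k$ written in binary.*

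*Proof.* We sum (4) over the users and then bound the loss from trimming. Assume $k>1/\eta$ and consider the correct guess $H$.

Lemmas 8 and 9 prove (4) for $g(t)=1-e^{-\lambda t}$. Dividing by $\lambda$ and letting $\lambda\to0$ proves it for $g(t)=t$. Both sides are linear in $g$, so (4) holds for $g=f_u$. It is trivial when $s_u=0$. By Lemma 4,
$$\mathbb Ef(\mathbf x)\ge\frac{\mathsf{opt}}{2(1+\epsilon)}.$$

Given $N$, the coordinates $\mathbf x(v)$ are independent with means $N_v\mathbb E\xi_v$. Since the $N_v$ are independent, the coordinates are pairwise uncorrelated, and $\mathbb E\mathbf x(v)=\mu_v$.

For $v\notin H$ we have $\mathbf x(v)\le2\lceil\eta k\rceil\le4\eta k$. For $v\in H$, the variance of $\mathbf x(v)$ is at most $1/4$. In both cases the variance is at most $4\eta k\mu_v$. Thus $\|\mathbf x\|_1$ has mean at most $k$ and variance at most $4\eta k^2$, which gives
$$\mathbb E(\|\mathbf x\|_1/k-1)^+\le2\sqrt\eta=\epsilon/2.$$
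By Lemma 2, the stored vector has expected value at least
$$\Big(\frac1{2(1+\epsilon)}-\frac\epsilon2\Big)\mathsf{opt}\ge\Big(\frac12-\epsilon+\frac{\epsilon^2}3\Big)\mathsf{opt}.$$

The algorithm solves one polynomial-size linear program for each of $n^{O(1/\epsilon^2)}$ guesses. For $\mathsf{RM}$ we have $\mathsf{opt}\ge\log(1+w_{\min})$. The spare term $\epsilon^2/3$ therefore absorbs the error of computing utilities and probabilities to polynomially many bits. ∎

## 5 Hardness of Approximation

The notation in this section is independent of Section 4.

### 5.1 The Reduction

A Label Cover instance is a bi-regular bipartite multigraph with sides $\mathcal A,\mathcal B$, alphabets $\Sigma_{\mathcal A},\Sigma_{\mathcal B}$, and a map $p_e:\Sigma_{\mathcal A}\to\Sigma_{\mathcal B}$ for each edge. A labeling satisfies $e=(a,b)$ if $p_e$ sends the label of $a$ to the label of $b$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

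For every constant $\delta>0$, there are constant-size alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$ [4, 21, 11]. We add a mixing property by a standard product step, in the spirit of fortification [17].

**Lemma 10.** *This hardness persists for instances with the following property. For every $\nu:\mathcal A\to\mathbb R$, its average $\bar\nu(b)$ over the edges at $b$ satisfies $\operatorname{Var}_b\bar\nu\le\delta\operatorname{Var}_a\nu$.*

*Proof.* Let $T=\lceil1/\delta\rceil$. Replace $\mathcal A$ by $\mathcal A^T$, with alphabet $\Sigma_{\mathcal A}^T$. For every $i$ and every edge $e=(a_i,b)$, join $(a_1,\dots,a_T)$ to $b$ by an edge that applies $p_e$ to the $i$-th label. This preserves bi-regularity and value $1$.

Given a labeling of the tuples, label an original vertex by placing it at a random position of an otherwise random tuple and reading its label there. The expected satisfied fraction is unchanged, so the value has not increased.

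Let $\nu_i$ be the conditional mean of $\nu$ given the $i$-th entry. Jensen's inequality gives $\operatorname{Var}\bar\nu\le\frac1T\sum_i\operatorname{Var}\nu_i$. The centered $\nu_i$ are projections of $\nu$ onto mutually orthogonal subspaces, so $\sum_i\operatorname{Var}\nu_i\le\operatorname{Var}\nu$. ∎

Fix an integer $Q\ge3$, and put
$$K=2Q^6,\qquad D_j=K^{2j}\quad(1\le j\le Q),\qquad\delta=Q^{-6}D_Q^{-2}.$$
From an instance as in Lemma 10, we build a network with three kinds of user.

- There is one *source* for each $(a,\ell)\in\mathcal A\times\Sigma_{\mathcal A}$.
- There are $Q^3|\mathcal A||\Sigma_{\mathcal A}|$ *brokers* for each tuple $(j,b,e_1,\dots,e_{D_Q},h)$. Here $1\le j\le Q$ is the *scale*, $b\in\mathcal B$, the $e_i$ are edges at $b$ with repetition allowed, and $h:\Sigma_{\mathcal B}\to\{1,\dots,Q\}$.
- Each broker has a private *follower*.

The maps $h$ play the role of Feige's partition systems [11]. Let $m$ be the number of brokers, and put
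$$Z=Qm,\qquad k=|\mathcal A|Z+m,\qquad\Lambda=Q\lceil\log_2k\rceil.$$
A broker is joined to its follower with weight $Q^{-2\Lambda}$. It is joined to the source $(a,\ell)$ with weight
$$\frac1{QZD_j}\,\big|\{i\le D_j:\ e_i\text{ is incident to }a\text{ and }h(p_{e_i}(\ell))=1\}\big|.$$
There are no other edges. Brokers have exponent $1-Q^{-3}$, and all other users have exponent $1/\Lambda$. For fixed $Q$, the construction takes polynomial time and $k$ is polynomially bounded.

### 5.2 Completeness and Soundness

**Lemma 11.** *If the Label Cover instance has value $1$, then $\mathsf{opt}\ge(2-3/Q)\,m/Q^2$.*

*Proof.* Let $\ell(\cdot)$ be a labeling that satisfies every edge. Invest $Z$ units in each source $(a,\ell(a))$. A $1/Q$ fraction of the brokers have $h(\ell(b))=1$. Each of them receives influence $1/Q$ and pays at least $\log(1+1/Q)$.

Invest one unit in every other broker, whose follower then pays $\log(1+Q^{-2})$. This solution is feasible, and its value is at least
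$$\frac mQ\log(1+Q^{-1})+m(1-Q^{-1})\log(1+Q^{-2})\ge\Big(2-\frac3Q\Big)\frac m{Q^2}.\qquad∎$$

**Lemma 12.** *If the Label Cover instance has value at most $\delta$, then $\mathsf{opt}\le(1+8/Q)\,m/Q^2$.*

*Proof.* The idea is that, at a given scale, small investments spread evenly over the brokers, while large ones reach few brokers. Each investment is of intermediate size at no more than one scale.

Fix a feasible $\mathbf x$. Put $\nu(a,\ell)=\mathbf x(a,\ell)/Z$ and $\nu(a)=\sum_\ell\nu(a,\ell)$. Then $\mathbb E_a\nu(a)\le1+1/Q$. A broker receives influence $\tau/Q$ from the sources, where
$$\tau=\frac1{D_j}\sum_{i\le D_j}\ \sum_{\ell:\ h(p_{e_i}(\ell))=1}\nu(a_i,\ell),\qquad e_i=(a_i,b).$$
For a uniformly random broker of any fixed scale, each $a_i$ is uniform in $\mathcal A$. Hence $\mathbb E\tau\le\kappa:=Q^{-1}+Q^{-2}$.

Since $k^{1/\Lambda}\le1+1/Q$, a follower pays at most $\kappa/Q$ and a source pays at most $1$. The sources thus pay at most $m/Q^3$ in total. A follower's influence on its broker is at most $kQ^{-2\Lambda}\le Q^{-3}$. Also, weighted AM–GM gives $t^{1-Q^{-3}}\le t+Q^{-3}$. A broker therefore pays at most $\log(1+\tau/Q+2Q^{-3})$.

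At scale $j$, call $a$ *low* if $\nu(a)\le D_j/K$, *high* if $\nu(a)>KD_j$, and *middle* otherwise. Split $\tau=\tau_{\rm lo}+\tau_{\rm mid}+\tau_{\rm hi}$ accordingly.

A follower pays only if its broker receives an investment, and in that case the broker pays nothing. Together they pay at most
$$\frac{\max\{\kappa,\tau_{\rm lo}\}}Q+\frac{\tau_{\rm mid}}Q+\log(1+\tau_{\rm hi})+\frac2{Q^3}.\tag{8}$$
We bound the mean of (8) over a uniformly random broker.

*Middle part.* The intervals $(D_j/K,KD_j]$ are disjoint, and the scale is uniform. Hence $\mathbb E\tau_{\rm mid}\le\kappa/Q\le2Q^{-2}$.

*High part.* At each scale, Markov's inequality and a union bound over the $D_j$ edges give $\Pr[\tau_{\rm hi}>0]\le2/K$. By $\log(1+t)\le\sqrt t$ and Cauchy–Schwarz,
$$\mathbb E\log(1+\tau_{\rm hi})\le\sqrt{2\kappa/K}\le Q^{-3}.$$

*Low part.* Fix $j$, write $D=D_j$, and set $\nu(a,\cdot)$ to zero for every $a$ that is not low. Let $\bar\nu(b,c)$ be the average of $\sum_{\ell:p_e(\ell)=c}\nu(a,\ell)$ over the edges $e=(a,b)$ at $b$. Then $\sum_c\bar\nu(b,c)=\bar\nu(b)\le D$.

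Apply the law of total variance, revealing first $b$, then $h$, and then the independent edges. This gives
$$\operatorname{Var}\tau_{\rm lo}\le\operatorname{Var}_b\bar\nu(b)+\mathbb E_b\sum_c\bar\nu(b,c)^2+\frac1D\,\mathbb E_a\nu(a)^2.\tag{9}$$
The first term is at most $\delta D^2$ by Lemma 10. The third is at most $2/K=Q^{-6}$, since $\nu(a)\le D/K$.

For the second term, give $b$ a label $c$ that maximizes $\bar\nu(b,c)$. Give $a$ the label $\ell$ with probability $\nu(a,\ell)/D$, and an arbitrary label with the remaining probability. The expected fraction of satisfied edges is at least $\mathbb E_b\max_c\bar\nu(b,c)/D$, and it is at most $\delta$. The second term of (9) is consequently at most
$$D\,\mathbb E_b\max_c\bar\nu(b,c)\le\delta D^2.$$
Thus $\operatorname{Var}\tau_{\rm lo}\le3Q^{-6}\le Q^{-4}$. Since $\mathbb E\tau_{\rm lo}\le\kappa$, we obtain $\mathbb E\max\{\kappa,\tau_{\rm lo}\}\le\kappa+Q^{-2}$.

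Altogether, the mean of (8) is at most $Q^{-2}+7Q^{-3}$. Multiplying by $m$ and adding the payments of the sources proves the lemma. ∎

**Theorem 2.** *For every constant $\epsilon>0$, it is NP-hard to approximate $\mathsf{RM}$ within $1/2+\epsilon$, even when $k$ is written in unary. No randomized polynomial-time algorithm attains this ratio in expectation unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Choose $Q$ with $(1+8/Q)/(2-3/Q)<1/2+\epsilon/2$. By Lemmas 11 and 12, any solution of value at least $(1/2+\epsilon/2)\mathsf{opt}$ distinguishes the two cases of Label Cover. An algorithm with expected ratio $1/2+\epsilon$ finds such a solution with probability at least $\epsilon/2$, and repetition amplifies this probability. ∎

## 6 Conclusion

Revenue Maximization on the integer lattice lies outside the DR-submodular class, yet it can be approximated better than general members of that class. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, its randomized polynomial-time approximation threshold is exactly $1/2$.

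RevRound is a theoretical algorithm, and we have not evaluated it experimentally. It remains open whether ratio $1/2-\epsilon$ can be reached deterministically or in near-linear time. It is also open whether the ratio extends to all nondecreasing concave utilities, or to the set version of the problem, where doubling is unavailable.
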